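\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Y}{\mathbb Y}
\newcommand{\F}{\mathcal F}
\newcommand{\Sol}{\mathcal R}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\fron}{{\rm bd}\,}
\newcommand{\ball}[2]{{\rm B}(#1, #2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\exc}[2]{{\rm exc}\left(#1,#2\right)}
\newcommand{\Haus}[2]{{\rm Haus}(#1, #2)}
\newcommand{\Inc}[2]{{\rm Inc}(#1, #2)}

\title[A Sard--Thom theorem for set-covering mappings]
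{On a Sard--Thom theorem without smoothness for set-covering mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
A parametric transversality theorem is proved for set-inclusions
$\Phi(p,x)\subseteq\Psi(p,x)$, in which the set-covering property
replaces both submersivity and smoothness. Under Lipschitz assumptions,
set-covering in the pair $(p,x)$ is shown to yield a H\"older error
bound and H\"older stability in $x\in\R^n$ for almost every $p$.
If the covering is achieved by the parameter alone, the dependence on
$x$ may be arbitrary, and the rates $\omega$ valid for all such problems
are exactly those with $\int_0^1\omega(r)r^{-n-1}dr<\infty$. In
particular, every real function on a bounded subset of $\R^n$ has an
error bound with any exponent below $1/n$ at almost every level with
nonempty sublevel set. Conventional covering yields no rate at all.
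As an application, problems with set-inclusion constraints are shown
to be calm and exactly penalizable for almost every parameter.
\end{abstract}

\maketitle


\section{Introduction and preliminaries}

Sard's theorem \cite{Sard42}, together with the parametric
transversality theorem of Thom (see \cite{Hirs76}), explains why the
degenerate instances of a smooth problem can often be disregarded. If
an equation $g(p,x)=0$ is regular in the pair $(p,x)$ and $g$ has
enough derivatives, then for almost every $p$ it is regular in $x$
alone. Its solutions then obey an error bound and survive small
perturbations. Spingarn and Rockafellar \cite{SpiRoc79} brought this
principle into optimization. It was later extended to tame multifunctions
and constraint systems \cite{BoHoPa18,Ioff07}, and to selections and
extrema of families of sufficiently smooth functions, with applications
to semi-infinite programming \cite{BaDaDa13,BDDR16}. In all these
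results, as in Yomdin's quantitative theory \cite{Yomd83}, smoothness
or tameness is essential, because Whitney's example \cite{Whit35}
shows that a $C^1$ function can have an interval of critical values.

Much less is known for data without such a structure. The nonsmooth
Morse--Sard theorems of \cite{AzFeGo17} apply to arbitrary functions,
but concern only critical points at which suitable Taylor expansions
exist. Fort's theorem \cite{Fort51} gives generic continuity of
solution sets, with no rate. Clarke's theorem \cite{Clar76} on calmness
for almost every right-hand side of finitely many inequalities controls
optimal values, but not feasible sets.

The present paper deals with set-inclusions $\Phi(x)\subseteq\Psi(x)$,
whose residual is in general neither smooth nor tame. For their
analysis, Uderzo \cite{Uder15} introduced the set-covering property.
He proved a linear error bound when $\Psi$ is set-covering in the
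unknown $x$ and $\Phi$ has a smaller Lipschitz constant, and he derived
exact penalization results for parameterized problems under further
calmness and semiregularity assumptions. The subsequent theory (see
\cite{Uder19,Uder20,Uder24}) likewise rests on qualification conditions
in the unknown. Such conditions are restrictive, so it is natural to ask
what holds without them for a typical member of a family
$\Phi(p,x)\subseteq\Psi(p,x)$.

It turns out that set-covering supports a transversality theorem which
needs no derivatives. For $p\in\R^m$ and $x$ in a bounded subset of
$\R^n$, and under the Lipschitz assumptions stated in Section
\ref{Sect:2}, the findings are the following.
\begin{enumerate}
\item[(a)] If $\Psi$ is set-covering in the pair $(p,x)$, then a
H\"older error bound in $x$, and H\"older stability of the solutions,
hold for all $p$ outside a set of Hausdorff dimension less than $m$
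(Theorem \ref{thm:thom}). For $m=1$ the critical exponent is $1/(n+1)$.
For $m\ge 2$ the exponent necessarily depends on the constants of the
data.

\item[(b)] If $\Psi$ is set-covering in $p$, uniformly in $x$, nothing
is required of the dependence on $x$, and the critical exponent is
$1/n$. The admissible rates are characterized by an integral test
(Theorem \ref{thm:sharp} and Proposition \ref{pro:whitney}). They do not
improve for data of class $C^{n-1}$.

\item[(c)] With conventional covering in place of set-covering, any
prescribed rate can fail for almost every $p$ in a square, even with
Lipschitz data (Example \ref{ex:cov}).
\end{enumerate}
Statement (b) applies to every set-inclusion on a bounded subset of
$\R^n$, once a tolerance is taken as the parameter. It seems to be new
even for a single inequality $f(x)\le t$, where its proof is very short.
In that case it says that functions of Whitney's type are, as regards
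error bounds at typical levels, the worst among all functions.

Some classical ideas are borrowed in the proofs: the dimension estimate
for porous sets (see \cite{MarVuo87}), the Borel--Cantelli argument of
metric Diophantine approximation, and nested balls in the manner of
Schmidt's games \cite{Schm66}. Two of the counterexamples adapt
constructions of Whitney \cite{Whit35} and Kaufman \cite{Kauf79}.

The remainder of this section fixes the notation and collects some
facts on the oriented distance. Section \ref{Sect:2} contains the two
genericity theorems. In Section \ref{Sect:3} their optimality is
established, and they are complemented by a generic exact penalization
theorem.

In a metric space, $\ball{x}{r}$ is the closed ball and
$\ball{A}{r}=\{x:\ \dist{x}{A}\le r\}$ is the $r$-enlargement of a set
$A$. The excess is $\exc{A}{A'}=\sup_{x\in A}\dist{x}{A'}$, and
$\Haus{A}{A'}$ is the Hausdorff distance. The least number of sets of
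diameter at most $r$ needed to cover $S$ is denoted by $N(S,r)$.
Products of metric spaces carry the maximum metric, $\R^m$ carries the
Euclidean norm $|\cdot|$, and $\B$ is the closed unit ball. A
multifunction $\Phi$ is Lipschitz with constant $\beta$ if
$\exc{\Phi(z)}{\Phi(z')}\le\beta d(z,z')$ for all $z,z'$. Following
\cite{Uder15}, $\Psi$ is called {\it set-covering} with constant
$\alpha>0$ if
$$
   \forall z,\ \forall r>0\ \ \exists z'\in\ball{z}{r}:\quad
   \ball{\Psi(z)}{\alpha r}\subseteq\Psi(z').
$$
Conventional covering only asks that
$\ball{\Psi(z)}{\alpha r}\subseteq\Psi(\ball{z}{r})$.

Throughout, $\Y$ is a real normed space. Mappings denoted by $\Phi$ take
nonempty bounded values in $\Y$, and mappings denoted by $\Psi$ take
closed values different from $\varnothing$ and $\Y$. One writes
$\Inc{\Phi}{\Psi}=\{x:\ \Phi(x)\subseteq\Psi(x)\}$. The oriented
distance \cite{Hiri79} from a closed set $A\ne\varnothing,\Y$ is
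$$
   \Delta(y,A)=\dist{y}{A}-\dist{y}{\Y\setminus A}.
$$

\begin{lemma}   \label{lem:delta}
The function $\Delta(\cdot,A)$ is Lipschitz with constant $1$. If
$A'\ne\Y$ is closed and $\ball{A}{s}\subseteq A'$, with $s>0$, then
$\Delta(\cdot,A')\le\Delta(\cdot,A)-s$.
\end{lemma}

\begin{proof}
For the first assertion, only the case $y\in A$, $y'\notin A$ needs an
argument. The segment $[y,y']$ then contains some $w\in\fron A$, and
$$
  0\le\Delta(y',A)-\Delta(y,A)\le\|y'-w\|+\|w-y\|=\|y'-y\|.
$$
Next, put $\rho=\Delta(y,A)$. If $\rho>s$, moving any point of $A$
towards $y$ by the distance $s$ gives a point of $A'$, so
$\dist{y}{A'}\le\rho-s$. If $\rho\le s$, every $w$ with
$\|w-y\|\le s-\rho$ satisfies $\Delta(w,A)\le s$, and so lies in $A'$.
In both cases $\Delta(y,A')\le\rho-s$.
\end{proof}

With a pair $(\Phi,\Psi)$ one associates the {\it signed excess}
$$
   e(x)=\sup_{y\in\Phi(x)}\Delta(y,\Psi(x))\in\R.
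$$
Its positive part is $e^+(x)=\exc{\Phi(x)}{\Psi(x)}$. By Lemma
\ref{lem:delta}, for every $\delta\ge 0$ one has
\begin{equation}   \label{eq:signed}
\begin{aligned}
  e(x)\le\delta&\iff\Phi(x)\subseteq\ball{\Psi(x)}{\delta},\\
  e(x)\le-\delta&\iff\ball{\Phi(x)}{\delta}\subseteq\Psi(x).
\end{aligned}
\end{equation}

\begin{remark}   \label{rem:compl}
If $\Psi$ is Lipschitz with constant $L$ and has convex values, then
its complement $z\mapsto\Y\setminus\Psi(z)$ is Lipschitz with the same
constant. Indeed, if $y\notin\Psi(z)$, some functional $y^*$ of norm
one satisfies
$$
  \langle y^*,y\rangle>\sup\langle y^*,\Psi(z)\rangle\ge
  \sup\langle y^*,\Psi(z')\rangle-Ld(z,z').
$$
Hence $y+Ld(z,z')v\notin\Psi(z')$ for every unit vector $v$ with
$\langle y^*,v\rangle$ close enough to $1$.
\end{remark}


\section{Generic regularity of set-inclusions}   \label{Sect:2}

By a {\it gauge} a nondecreasing function
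$\omega:(0,+\infty)\to(0,+\infty)$ with $\omega(0^+)=0$ is meant. The
property under study requires that near every approximate solution
there be a solution with a safety margin.

\begin{definition}   \label{def:reg}
Let $X$ be a metric space, $S\subseteq X$, and let $\omega$ be a gauge.
The inclusion $\Phi(x)\subseteq\Psi(x)$ is said to be
{\it $\omega$-regular} on $S$ if there is $r_0>0$ such that, for all
$r\in(0,r_0]$ and $x\in S$,
$$
  \Phi(x)\subseteq\ball{\Psi(x)}{\omega(r)}\quad\Longrightarrow\quad
  \exists u\in\ball{x}{r}:\ \ball{\Phi(u)}{\omega(r)}\subseteq\Psi(u).
$$
If this holds with the weaker conclusion
$\dist{x}{\Inc{\Phi}{\Psi}}\le r$, the inclusion is said to have an
{\it error bound with gauge $\omega$} on $S$.
\end{definition}

\begin{remark}   \label{rem:conseq}
(i) Let $S$ be bounded and $\Inc{\Phi}{\Psi}\ne\varnothing$. An error
bound with gauge $r^q$ implies, for some $K>0$, the H\"older error bound
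\begin{equation}   \label{in:holder}
  \dist{x}{\Inc{\Phi}{\Psi}}\le K\,\exc{\Phi(x)}{\Psi(x)}^{\theta},
  \quad\forall x\in S,
\end{equation}
with exponent $\theta=1/q$. Conversely, \eqref{in:holder} implies an
error bound with gauge $r^q$ for every $q>1/\theta$.

(ii) Regularity also gives two-sided stability. Let the inclusion be
$\omega$-regular on $X$, let $r\le r_0$, and let $\tilde\Phi$ be any
mapping with $\Haus{\tilde\Phi(x)}{\Phi(x)}\le\omega(r)$ for all $x$.
A point of either $\Inc{\Phi}{\Psi}$ or $\Inc{\tilde\Phi}{\Psi}$
satisfies the premise in Definition \ref{def:reg}, and the resulting
point $u$ belongs to both sets. So each of the two sets lies in the
$r$-enlargement of the other. This covers, for instance, the
replacement of each $\Phi(x)$ by a finite net of scenarios.
\end{remark}

Let now $P$ and $X$ be metric spaces, let
$\Phi,\Psi:P\times X\rightrightarrows\Y$, and consider the family of
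problems
$$
   \hbox{find $x\in X$ such that}\quad\Phi(p,x)\subseteq\Psi(p,x),
   \leqno({\mathcal I}_p)
$$
with solution sets $\Sol(p)$ and signed excess $e(p,x)$. The following
hypotheses, in which $0\le\beta<\alpha$, will be used.
\begin{enumerate}
\item[(L)] For every $x\in X$, the mapping $\Psi(\cdot,x)$ and its
complement are Lipschitz on $P$ with constant $L$.

\item[(J)] ({\it Joint set-covering}) On $P\times X$, the mapping $\Psi$
is set-covering with constant $\alpha$, and $\Phi$ is Lipschitz with
constant $\beta$.

\item[(U)] ({\it Uniform set-covering in the parameter}) For all
$p\in P$ and $r>0$ there is $p'\in\ball{p}{r}$ such that
$\ball{\Psi(p,x)}{\alpha r}\subseteq\Psi(p',x)$ for all $x\in X$.
Each $\Phi(\cdot,x)$ is Lipschitz on $P$ with constant $\beta$.
\end{enumerate}
For convex values, the condition on the complement is automatic by
Remark \ref{rem:compl}. Thus (L) and (U) hold for every family
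$\Phi(x)\subseteq\Psi(p)$ in which $\Psi$ is Lipschitz, set-covering and
convex-valued, whatever $\Phi$ is. Henceforth
$$
   a=\alpha-\beta,\qquad\lambda=2L+\alpha,
$$
so that $0<a\le\lambda$.

\begin{definition}
A family $\F$ of real functions on $P$ is said to have {\it common
descent} if its members are Lipschitz with constant $\lambda$ and,
for all $p\in P$ and $\rho>0$, there is $p'\in\ball{p}{\rho}$ such that
$f(p')\le f(p)-a\rho$ for every $f\in\F$.
\end{definition}

\begin{lemma}   \label{lem:scalar}
Assume {\rm (L)} and one of {\rm (J)}, {\rm (U)}. Then each
$e(\cdot,x)$ is Lipschitz with constant $\lambda$. Under {\rm (J)},
\begin{equation}   \label{in:descent}
  \forall z\in P\times X,\ \forall\rho>0\ \ \exists z'\in\ball{z}{\rho}:
  \quad e(z')\le e(z)-a\rho.
\end{equation}
Under {\rm (U)}, the family $\{e(\cdot,x):\ x\in X\}$ has common descent.
\end{lemma}

\begin{proof}
By (L), each $\Delta(y,\Psi(\cdot,x))$ is Lipschitz with constant $2L$.
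By Lemma \ref{lem:delta}, $e(\cdot,x)$ is then Lipschitz with constant
$2L+\beta\le\lambda$. If $\ball{\Psi(z)}{\alpha\rho}\subseteq\Psi(z')$
and $\exc{\Phi(z')}{\Phi(z)}\le\beta\rho$, the same lemma gives
$$
  e(z')\le\sup_{y\in\Phi(z')}\Delta(y,\Psi(z))-\alpha\rho
  \le e(z)+\beta\rho-\alpha\rho.
$$
This proves both remaining assertions.
\end{proof}

When $P$ is a singleton, the choice $\rho=e(x)/a$ in \eqref{in:descent}
recovers the linear error bound of \cite[Theorem 3.3]{Uder15}. In
general, however, the point $z'$ has a different parameter from $z$, so
\eqref{in:descent} says nothing about an individual problem
$({\mathcal I}_p)$. The next lemma estimates the set of parameters at
which regularity fails at a given place and scale. For a nonempty
$Q\subseteq X$, put
$$
  Z(Q,r,\delta)=\Big\{p\in P:\ \inf_{x\in Q}e(p,x)\le\delta,\ \
  \inf_{u\in\ball{Q}{r}}e(p,u)\ge-\delta\Big\}.
$$

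\begin{lemma}   \label{lem:thin}
Let $P=\R^m$ and assume {\rm (L)} and {\rm (J)}. There are
$\gamma\in(0,1]$, depending only on $m$ and $\lambda/a$, and
$C=C(m,a,\lambda)$ with the following property. For every $Q$, all
$0<\delta\le r\le 1$ and every cube $I\subseteq\R^m$ of side $1$, the
set $Z(Q,r,\delta)\cap I$ can be covered by at most
$Cr^{-\gamma}\delta^{\gamma-m}$ sets of diameter at most $C\delta$.
If $m=1$, one can take $\gamma=1$.
\end{lemma}

\begin{proof}
Write $Z=Z(Q,r,\delta)$ and $\sigma=a/(2\lambda)$. Let $p\in Z$ and
$8\delta/a\le\rho\le r$. Choose $x\in Q$ with $e(p,x)<2\delta$. By
\eqref{in:descent} there is $(p',x')$, within distance $\rho$ of
$(p,x)$, with $e(p',x')<2\delta-a\rho$. Then $x'\in\ball{Q}{r}$ and
$$
  e(p'',x')<2\delta-a\rho/2<-\delta,\quad
  \forall p''\in\ball{p'}{\sigma\rho}.
$$
Thus
\begin{equation}   \label{eq:hole}
   |p'-p|\le\rho\quad\hbox{and}\quad
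   \ball{p'}{\sigma\rho}\cap Z=\varnothing.
\end{equation}

Let $b$ be the least odd integer with $b\ge 8\sqrt m/\sigma$. Divide
any cube of side $\ell\in[64\delta/a,r]$ into $b^m$ equal subcubes.
At least one of them misses $Z$. Indeed, if the central one contains
some $p\in Z$, apply \eqref{eq:hole} with $\rho=\ell/8$. The point $p'$
lies in one of the subcubes, whose diameter is
$\sqrt m\,\ell/b\le\sigma\rho$.

Define $\gamma\in(0,1]$ by $b^{m-\gamma}=b^m-1$. Cover $I$ by at most
$(2/r)^m$ cubes of side $r$ and subdivide $k$ times, where $k\ge 0$ is
the least integer with $rb^{-k}<64\delta/a$. At most
$(2/r)^mb^{k(m-\gamma)}$ of the resulting cubes meet $Z$. Since
$b^k\le\max\{1,ab/64\}\,r/\delta$, the first assertion follows.

Let now $m=1$. One has to cover $Z\cap I$ by $C/r$ intervals of length
$C\delta$. This is trivial if $\delta>ar/8$, so assume $\delta\le ar/8$.
Take $p\in Z$ and $x$ as above, and an integer $M$ so large that
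$s=r/M\le\delta/\lambda$. Applying \eqref{in:descent} $M$ times with
$\rho=s$, starting from $(p_0,x_0)=(p,x)$, one finds points
$(p_i,x_i)$ with
$$
  |p_i-p_{i-1}|\le s,\qquad x_i\in\ball{Q}{r},\qquad
  e(p_i,x_i)<2\delta-ais\qquad(1\le i\le M).
$$
Let $i_0$ be the least index with $ai_0s\ge4\delta$. Then $i_0\le M$ and
$|p-p_{i_0}|\le5\delta/a\le 1$. By the Lipschitz property of
$e(\cdot,x_i)$, the intervals $\ball{p_i}{s}$, with $i_0\le i\le M$,
and the interval $\ball{p_M}{\sigma r}$ all miss $Z$. Their union is
connected. Hence $p$ is within distance $5\delta/a$ of an endpoint of
a component of $\R\setminus Z$ of length at least $2\sigma r$.
The interval $\ball{I}{1}$ contains at most $4+3/(\sigma r)$ such
endpoints, which completes the proof.
\end{proof}

The transversality theorem can now be established.

\begin{theorem}   \label{thm:thom}
Let $P=\R^m$, let $X$ be a metric space and $S\subseteq X$. Suppose that:
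\begin{enumerate}
\item[(i)] hypotheses {\rm (L)} and {\rm (J)} hold;
\item[(ii)] $N(S,r)\le C_0r^{-n}$ for some $C_0,n>0$ and all
$r\in(0,1]$.
\end{enumerate}
Let $\gamma$ be as in Lemma \ref{lem:thin} and $q>1+n/\gamma$. Then
$({\mathcal I}_p)$ is $r^q$-regular on $S$ for all $p$ outside a set
of Hausdorff dimension at most
$$
   m-\gamma+\frac{n+\gamma}{q}<m.
$$
In particular, if $m=1$, every $q>n+1$ is admissible, and the
exceptional set has dimension at most $(n+1)/q$.
\end{theorem}

\begin{proof}
Put $r_j=2^{-j}$ and $\delta_j=(4r_j)^q$, so that $\delta_j\le r_j$ for
large $j$. Cover $S$ by a family ${\mathcal Q}_j$ of at most
$C_02^{jn}$ nonempty sets of diameter at most $r_j$, and let
$$
   Z_j=\bigcup_{Q\in{\mathcal Q}_j}Z(Q,r_j,\delta_j).
$$
Suppose that $p$ belongs to only finitely many $Z_j$. For small $r>0$,
choose $j$ with $2r_j\le r<4r_j$; then $p\notin Z_j$. Let $x\in S$
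satisfy $e(p,x)\le r^q$, and let $x\in Q\in{\mathcal Q}_j$. As
$r^q\le\delta_j$ and $p\notin Z(Q,r_j,\delta_j)$, there is
$u\in\ball{Q}{r_j}$ with $e(p,u)<-\delta_j\le-r^q$. Moreover,
$d(x,u)\le2r_j\le r$. By \eqref{eq:signed}, $({\mathcal I}_p)$ is
$r^q$-regular on $S$.

The exceptional set is therefore contained in $\limsup_jZ_j$. By Lemma
\ref{lem:thin}, the part of the latter set lying in a unit cube has zero
$s$-dimensional Hausdorff measure whenever
$$
   \sum_j2^{jn}r_j^{-\gamma}\delta_j^{\gamma-m+s}<+\infty.
$$
This happens for every $s>m-\gamma+(n+\gamma)/q$.
\end{proof}

Letting $q\to\infty$, one sees that the parameters at which no power
gauge works form a set of dimension at most $m-\gamma$, and hence of
dimension zero if $m=1$.

Under hypothesis (U) the rate is better, and independent of $m$,
$\alpha$, $\beta$ and $L$. The difficulty is that the point $p'$ in (U)
depends on $p$ and $r$ in an uncontrolled way, so there is no given
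direction along which to apply Fubini's theorem. The next lemma shows
that straight directions exist almost everywhere. Given a family $\F$ of
functions on $\R^m$, a {\it descent section} of $\F$ is a triple
$(p_0,v,T)$, with $p_0\in\R^m$, $v\in\B\setminus\{0\}$ and $T\subseteq\R$
compact, such that
\begin{equation}   \label{in:section}
  f(p_0+s'v)\le f(p_0+sv)-\frac a2(s'-s),\quad
  \forall f\in\F,\ \forall s,s'\in T,\ s<s'.
\end{equation}

\begin{lemma}   \label{lem:straight}
Let $\F$ be a family with common descent on $\R^m$, and let
$E\subseteq\R^m$ be a Borel set. If $\{s\in T:\ p_0+sv\in E\}$ is a null
set for every descent section $(p_0,v,T)$ of $\F$, then $E$ is a null
set.
\end{lemma}

\begin{proof}
Let $V\subseteq\B\setminus\{0\}$ be a finite $a/(4\lambda)$-net of $\B$.
For $v\in V$ and integers $l\ge1$, consider the closed sets
$$
  D(v,l)=\{p:\ f(p+hv)\le f(p)-ah/2,\ \ \forall f\in\F,\
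  \forall h\in[0,1/l]\}.
$$
If $I$ is a compact interval of length $1/l$, the set
$T=\{s\in I:\ p_0+sv\in D(v,l)\}$ defines a descent section. By Fubini's
theorem, each $E\cap D(v,l)$ is null. It remains to show that the sets
$D(v,l)$ cover almost all of $\R^m$.

The space $C(\R^m)$, with locally uniform convergence, is separable and
metrizable. Replacing $\F$ by a dense subfamily does not change the sets
$D(v,l)$, so $\F$ may be assumed countable. By Rademacher's theorem, at
almost every $p$ all members of $\F$ are differentiable. For such a $p$,
take the points $p'_k$ provided by common descent with $\rho=1/k$, and a
cluster point $w\in\B$ of the sequence $k(p'_k-p)$. Then
$\langle\nabla f(p),w\rangle\le-a$ for all $f\in\F$. It follows that the
Borel sets
$$
  E_v=\{p:\ \nabla f(p)\hbox{ exists and }
  \langle\nabla f(p),v\rangle\le-3a/4,\ \ \forall f\in\F\},\quad v\in V,
$$
cover almost all of $\R^m$.

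Let $p\in E_v$ be a density point of $E_v$ on the line $p+\R v$. The
proportion $\tau(h)$ of those $s\in[0,h]$ with $p+sv\notin E_v$ tends to
$0$ as $h\to0^+$. Integration along the line gives, for all $f\in\F$,
$$
  f(p+hv)-f(p)\le-\frac{3a}4(1-\tau(h))h+\lambda\tau(h)h.
$$
Hence $p\in D(v,l)$ for large $l$. By the Lebesgue density theorem,
the Borel set $E_v\setminus\bigcup_lD(v,l)$ is null on every line
parallel to $v$, and so it is null.
\end{proof}

\begin{proposition}   \label{pro:avoid}
Let $(f_i)$ be a countable family with common descent on $P$, and let
$\epsilon_i>0$ satisfy $\sum_i\epsilon_i<+\infty$. Then the set
$$
  G=\{p\in P:\ |f_i(p)|>\epsilon_i\hbox{ for all but finitely many }i\}
$$
has full measure if $P=\R^m$, and is dense if $P$ is any complete
metric space.
\end{proposition}

\begin{proof}
Let $P=\R^m$ and let $(p_0,v,T)$ be a descent section. By
\eqref{in:section}, the set $\{s\in T:\ |f_i(p_0+sv)|\le\epsilon_i\}$
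has diameter at most $4\epsilon_i/a$. By the Borel--Cantelli lemma,
$p_0+sv\in G$ for almost every $s\in T$. So Lemma \ref{lem:straight}
applies to $\R^m\setminus G$.

Let now $P$ be complete. Say that $i$ is {\it active} on a ball if
$|f_i|\le\epsilon_i$ at some point of it. The {\it weight} of a ball is
the sum of $\epsilon_i$ over the active indices, and $\ball{p}{\rho}$ is
called {\it light} if its weight is at most $a\rho/10$. The claim is that
every light ball $\ball{p}{\rho}$ contains light balls of arbitrarily
small radius.

Take a large integer $M$ and put $s=\rho/M$. By common descent there are
points $p_0=p,p_1,\dots,p_{M-1}$ with
$$
   d(p_k,p_{k+1})\le s,\qquad f_i(p_{k+1})\le f_i(p_k)-as
   \quad\hbox{for all }i.
$$
The $M$ balls $B_k=\ball{p_k}{as/\lambda}$ lie in $\ball{p}{\rho}$. If
$i$ is active on $B_k$, then $|f_i(p_k)|\le\epsilon_i+as$. Therefore $i$
is active on at most $3+2\epsilon_i/(as)$ of these balls.

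If $\epsilon_i>as$, this number is at most $5\epsilon_i/(as)$. Since
$\ball{p}{\rho}$ is light, the indices of this kind are active on at most
$M/2$ balls altogether. If $\epsilon_i\le as$, the index $i$ is active on
at most five balls. So one of the remaining balls, which number at least
$M/2$, has weight at most $10\eta_M/M$, where
$$
   \eta_M=\sum_{i:\ \epsilon_i\le a\rho/M}\epsilon_i.
$$
That ball is light as soon as $\eta_M\le a^2\rho/(100\lambda)$. Since
$\eta_M\to0$ as $M\to\infty$, the claim is proved.

Any given ball becomes light once finitely many indices are discarded.
It then contains a nested sequence of light balls with radii
$\rho_k\to0$, which have a common point $\bar p$ by completeness. If
$|f_i(\bar p)|\le\epsilon_i$ for an index that was not discarded, then
$\epsilon_i\le a\rho_k/10$ for all $k$, which is impossible. Hence
$\bar p\in G$.
\end{proof}

\begin{theorem}   \label{thm:sharp}
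Let $P$ and $X$ be metric spaces, $S\subseteq X$, and let $\omega$ be a
gauge. Suppose that:
\begin{enumerate}
\item[(i)] hypotheses {\rm (L)} and {\rm (U)} hold;
\item[(ii)] $\sum_{j\ge1}N(S,2^{-j})\,\omega(2^{1-j})<+\infty$.
\end{enumerate}
Then $({\mathcal I}_p)$ is $\omega$-regular on $S$ for almost every $p$
if $P=\R^m$, and for a dense set of $p$ if $P$ is complete. When $S$ is
a bounded subset of $\R^n$, condition {\rm (ii)} holds provided that
\begin{equation}   \label{in:integral}
   \int_0^1\frac{\omega(r)}{r^{n+1}}\,dr<+\infty.
\end{equation}
\end{theorem}

\begin{proof}
For each $j\ge1$, cover $S$ by a family ${\mathcal Q}_j$ of $N(S,2^{-j})$
nonempty sets of diameter at most $2^{-j}$. For $Q\in{\mathcal Q}_j$, put
$$
   f_{j,Q}(p)=\inf_{x\in Q}e(p,x),\qquad\epsilon_{j,Q}=\omega(2^{1-j}).
$$
By Lemma \ref{lem:scalar}, each $f_{j,Q}$ is either identically $-\infty$
or everywhere finite, and the finite ones have common descent. By (ii),
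the numbers $\epsilon_{j,Q}$ are summable. In view of Proposition
\ref{pro:avoid}, it suffices to prove regularity at any $p$ such that
$|f_{j,Q}(p)|>\epsilon_{j,Q}$ for all large $j$ and all
$Q\in{\mathcal Q}_j$.

Let $r$ be small, with $2^{-j}\le r<2^{1-j}$. Let $x\in S$ satisfy
$e(p,x)\le\omega(r)$, and let $x\in Q\in{\mathcal Q}_j$. Then
$f_{j,Q}(p)\le\epsilon_{j,Q}$, which forces
$f_{j,Q}(p)<-\epsilon_{j,Q}$. So some $u\in Q\subseteq\ball{x}{r}$
satisfies $e(p,u)<-\omega(r)$, as required.

The last assertion follows from $N(S,r)\le C_0r^{-n}$ and the
monotonicity of $\omega$.
\end{proof}

Condition \eqref{in:integral} holds for $\omega(r)=r^q$ with any $q>n$,
and also for a gauge equal to $r^n/\log^2r$ near $0$. Condition (ii) can
be met for every totally bounded $S$, so compact sets in infinite
dimensions are covered as well. The simplest special case deserves a
separate statement, in which $[f\le t]=\{x\in X:\ f(x)\le t\}$.

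\begin{corollary}   \label{cor:any}
Let $X\subseteq\R^n$ be bounded, let $f:X\to\R$ be an arbitrary function,
and let $\omega$ satisfy \eqref{in:integral}. For almost every $t\in\R$
there is $r_0>0$ such that
$$
  [f\le t+\omega(r)]\subseteq\ball{[f\le t-\omega(r)]}{r},\quad
  \forall r\in(0,r_0].
$$
If $\omega(r)=r^q$, with $q>n$, the exceptional levels form a set of
Hausdorff dimension at most $n/q$. For every other $t>\inf f$ there is
$K>0$ such that
$$
  \dist{x}{[f\le t]}\le K\big((f(x)-t)^+\big)^{1/q},\quad\forall x\in X.
$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:sharp} and Remark \ref{rem:conseq} with
$\Phi(t,x)=\{f(x)\}$ and $\Psi(t,x)=(-\infty,t]$, so that
$e(t,x)=f(x)-t$. By the proof of the theorem, an exceptional level for
$r^q$ lies, for infinitely many $j$, in one of $O(2^{jn})$ intervals of
length $O(2^{-jq})$, centered at the numbers $\inf_Qf$. This gives the
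bound on the dimension.
\end{proof}

\begin{example}
(i) Let $\Phi$ and $\Psi$ be any mappings on a bounded subset of $\R^n$,
and take $f(x)=\exc{\Phi(x)}{\Psi(x)}$. For almost every tolerance
$t>\inf f$, the relaxed inclusion $\Phi(x)\subseteq\ball{\Psi(x)}{t}$ has
a H\"older error bound with every exponent below $1/n$. Its solution
set is H\"older stable, with the same exponents, under all uniformly
small perturbations of both $\Phi$ and $\Psi$.

(ii) Let $f$ be bounded below on a bounded subset of $\R^n$, and let
$q>n$. If $\sup|f-g|\le\delta$, the set of $\epsilon$-minimizers of $g$
lies between the sets $[f\le\inf f+\epsilon\pm2\delta]$. Hence, for
almost every $\epsilon>0$ and all small $\delta$, it is within Hausdorff
distance $(2\delta)^{1/q}$ of the set of $\epsilon$-minimizers of $f$.
This is a nonconvex counterpart of the Lipschitz stability of
approximate solutions of convex problems (see \cite{AttWet93}).
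\end{example}


\section{Optimality of the rates and applications}   \label{Sect:3}

\subsection{Optimality}

For a $C^n$ function on $\R^n$, Sard's theorem gives local linear error
bounds at almost every level. The next result shows that just below this
order of smoothness nothing better than Corollary \ref{cor:any} is true.
In particular, \eqref{in:integral} is necessary for the almost
everywhere statement of Theorem \ref{thm:sharp}.

\begin{proposition}   \label{pro:whitney}
Let $n\ge1$ and $X=[-1,1]^n$. There is $f\in C^{n-1}(\R^n)$, whose
derivatives of order $n-1$ are H\"older with every exponent below $1$,
such that $\min_Xf=0$ and the following holds for every gauge $\omega$.
The error bound with gauge $\omega$ on $X$ for the inequality $f(x)\le t$
fails:
\begin{enumerate}
\item[(i)] for almost every $t\in[0,1)$, if the integral in
\eqref{in:integral} diverges;
\item[(ii)] for every $t\in[0,1)$, if
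$\limsup_{r\to0^+}\omega(r)/r^n=+\infty$;
\item[(iii)] for a residual set of $t\in[0,1)$, whatever $\omega$ is.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $b=3^n$ and $\ell_j=3^{-j}(j+2)/(j+1)$. Closed cubes $Q_w$ of side
$\ell_j$, indexed by the words $w\in\{0,\dots,b-1\}^j$, are defined
inductively, starting from $Q_\varnothing=X$. Divide $Q_w$ into $b$ equal
cells, numbered so that the central one has number $0$, and let $Q_{wk}$
be the cube of side $\ell_{j+1}$ concentric with the cell number $k$.
Notice that $\ell_j/3-\ell_{j+1}=3^{-j-1}/((j+1)(j+2))$.

For each word $w$ of length $|w|=j\ge1$, one can thus choose a smooth
function $\chi_w:\R^n\to[0,1]$ which equals $1$ on $Q_w$, is supported in
the interior of the cell of $Q_w$, and has derivatives of order $k\le n$
bounded by $C(j^23^j)^k$. Define
$$
   f=\sum_{j\ge1}\ \sum_{|w|=j}w_jb^{-j}\chi_w,
$$
where $w_j$ is the last letter of $w$. The terms of the inner sum have
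disjoint supports. By interpolation, its H\"older norm of any order
$s<n$ is $O(3^{-nj}(j^23^j)^s)$, which is summable in $j$. So $f$ has the
stated smoothness.

Put $t_w=\sum_{i\le|w|}w_ib^{-i}$. Then $f\ge t_w$ on $Q_w$. The center
$c_w$ of $Q_w$ lies in all the cubes $Q_{w0\dots0}$, and so $f(c_w)=t_w$.
Fix $t\in[0,1)$ and let $\tau_j(t)=1-\{b^jt\}\in(0,1]$, where braces
denote the fractional part. For large $j$, the number $t+\tau_j(t)b^{-j}$
equals $t_w$ for some word of length $j$. For this word,
$$
  f(c_w)-t=\tau_j(t)b^{-j},\qquad
  \dist{c_w}{[f\le t]}\ge\ell_j/2>3^{-j-1}.
$$
Consequently, the error bound fails at $t$ whenever
\begin{equation}   \label{in:target}
  \tau_j(t)\le\eta_j:=b^j\omega(3^{-j-1})\quad
  \hbox{for infinitely many }j.
\end{equation}

In case (i), monotonicity of $\omega$ gives $\sum_j\eta_j=+\infty$. By a
theorem of Philipp \cite{Phil67}, if $b\ge2$ is an integer and
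$I_j\subseteq[0,1)$ are intervals whose lengths have infinite sum, then
for almost every $t$ one has $\{b^jt\}\in I_j$ infinitely often. The
choice $I_j=[1-\min\{\eta_j,1\},1)$ yields \eqref{in:target}. In case
(ii), $\eta_j\ge1$ infinitely often, so \eqref{in:target} holds for every
$t$. Finally, for each $J$ the set
$\bigcup_{j\ge J}\{t:\ \tau_j(t)\le\eta_j\}$ contains a dense open subset
of $[0,1)$, which proves (iii).
\end{proof}

\begin{remark}
For $n\ge3$ the same behaviour occurs for the inclusion of a fixed convex
set in a half-space with polynomial coefficients. Indeed, $f$ then has a
bounded Hessian, so $f+M|\cdot|^2$ is convex for some $M$. Hence there is
a compact convex set $A\subseteq\R^n\times\R$ with
$f(x)+M|x|^2=\max_{(\xi,\eta)\in A}(\langle\xi,x\rangle+\eta)$ on $X$.
The inclusion
$$
  A\subseteq\{(\xi,\eta):\ \langle\xi,x\rangle+\eta\le M|x|^2+t\}
$$
satisfies (L) and (U), and its excess is $(f(x)-t)^+/\sqrt{1+|x|^2}$.
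\end{remark}

The next two examples show that the weaker rates in Theorem
\ref{thm:thom} are not due to its proof. In both, $\Y=\R$,
$\Phi\equiv\{0\}$ and $\Psi(p,x)=[e(p,x),+\infty)$, for a function $e$
which is then the signed excess. Hypothesis (L) means that $e$ is
Lipschitz in $p$, uniformly in $x$, and (J) means that
\eqref{in:descent} holds for some $a>0$.

\begin{example}
({\it For $m=1$, exponents above $1/(n+1)$ can fail for every $p$.})
For $j\ge1$ put $r_j=2^{-j}$, $k_j=\lceil2^{jn}/j^2\rceil$ and
$\delta_j=r_j/k_j\le j^2r_j^{n+1}$. Since $\sum_jk_jr_j^n<+\infty$, by
packing dyadic cubes in order of decreasing size one can place in a
bounded subset $S$ of $X=\R^n$ pairwise disjoint open balls $U_{j,i}$,
$0\le i<k_j$, with radii $r_j$ and centers $c_{j,i}$. For $p\in\R$, let
$D_{j,i}(p)=\dist{p}{i\delta_j+r_j{\mathbb Z}}$ and
$$
  e(p,x)=\begin{cases}
   \delta_j-D_{j,i}(p)\big(1+|x-c_{j,i}|/r_j\big),&
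          \hbox{if }x\in U_{j,i},\\
   -2-|p|,&\hbox{if $x$ lies in none of the balls.}
  \end{cases}
$$
This function is Lipschitz in $p$ with constant $2$, and it satisfies
\eqref{in:descent} with $a=1/4$. Outside the balls, it suffices to move
$p$ away from $0$ by $\rho$. Let $x\in U_{j,i}$, so that $e(p,x)\ge-1$.
If $\rho\ge\dist{x}{\fron U_{j,i}}$, move $p$ in the same way and move
$x$ to the boundary. Otherwise $\rho<r_j$. In that case, move $x$
radially outwards by $\rho$ if $D_{j,i}(p)\ge r_j/4$, and move $p$ so as
to increase $D_{j,i}$ by $\rho/4$ if $D_{j,i}(p)<r_j/4$.

All the sets $\Sol(p)$ are nonempty. For every $p$ and $j$ there is $i$
with $D_{j,i}(p)\le\delta_j/2$, and then $e(p,\cdot)>0$ on $U_{j,i}$.
Thus
$$
  e(p,c_{j,i})\le j^2r_j^{n+1},\qquad\dist{c_{j,i}}{\Sol(p)}\ge r_j,
$$
which excludes \eqref{in:holder} for every $\theta>1/(n+1)$.
\end{example}

\begin{example}
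({\it For $m\ge2$, no exponent depends on $m$ and $n$ only.}) It suffices
to consider $m=2$ and $n=1$. Let $b\ge4$ be even, and let
$K\subseteq[0,1]^2$ be the self-similar set generated by the maps
$z\mapsto(z+c)/b$, with $c\in\{0,2,\dots,b-2\}^2$.

First, there is $\kappa>0$ such that every $z\notin K$ is the initial
point of a curve $\zeta:[0,+\infty)\to\R^2$, Lipschitz with constant $1$,
which satisfies the John-type condition
\begin{equation}   \label{in:john}
   \dist{\zeta(s)}{K}\ge\kappa s,\quad\forall s\ge0.
\end{equation}
To see this, let $U=[-1/4,5/4]^2$. The squares $U_c=(U+c)/b$ are pairwise
disjoint and lie in $\inte U$. The region
$A=U\setminus\bigcup_c\inte U_c$ is compact, connected, polygonal and
disjoint from $K$. Each of its points can be joined to $\fron U$, within
$A$, by a path of length at most some $D$. The copies of $A$ of
generation $j$ are at distance at least $c_0b^{-j}$ from $K$, with
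$c_0>0$, and the copies of all generations cover $U\setminus K$. From
$z\in U\setminus K$, follow the scaled paths through the generations
$j,j-1,\dots,0$. While in generation $i$, the curve has run a length at
most $2Db^{-i}$. From $\fron U$, or from a point outside $U$, move away
from $U$ along a ray parallel to an axis. This proves \eqref{in:john}.

Now define
$$
  h(z)=\sup_\zeta\ \inf_{s\ge0}\big(\dist{\zeta(s)}{K}-\kappa s\big),
$$
where $\zeta$ runs over all curves with Lipschitz constant $1$ starting
at $z$. Prefixing a segment to a curve shows that $h$ is Lipschitz with
constant $1+\kappa$. Since $K$ is nowhere dense, \eqref{in:john} gives
$0\le h\le\dist{\cdot}{K}$. Given $\rho>0$, any curve that is optimal for
$h(z)$ up to $\kappa\rho/2$ satisfies
$h(\zeta(\rho))\ge h(z)+\kappa\rho/2$.

For $j\ge1$, let $\Xi_j$ consist of the $4^j$ points
$\sum_{i=1}^j\xi_ib^{-i}$, with $\xi_i\in\{0,1\}^2$. In $X=[0,2]$ choose
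pairwise disjoint open intervals $I_{j,\xi}$, $\xi\in\Xi_j$, of length
$8^{-j}$. Put $e(p,x)=b^{-j}-h(p-\xi)$ for $x\in I_{j,\xi}$, and
$e(p,x)=-h(p)$ for the remaining $x$. Then (L) and (J) hold, and
$\Sol(p)\ne\varnothing$ for all $p$.

Let $p\in[0,1)^2$. Writing each of its digits in base $b$ as an even
digit plus $0$ or $1$, one finds for every $j$ some $\xi\in\Xi_j$ with
$\dist{p-\xi}{K}<b^{-j}$. Then $0<e(p,\cdot)\le b^{-j}$ on $I_{j,\xi}$.
So \eqref{in:holder} fails whenever $\theta>\log8/\log b$, and $b$ can be
taken arbitrarily large. Here every $\Psi(\cdot,x)$ is set-covering with
the same constant $\kappa/2$. It is therefore essential in (U) that the
point $p'$ be the same for all $x$.
\end{example}

Finally, set-covering cannot be weakened to conventional covering in
either theorem, however slow a rate one is willing to accept.

\begin{example}   \label{ex:cov}
Let $\omega$ be any gauge. For a Lipschitz mapping $g:\R^3\to\R^2$ to be
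constructed, consider in $\Y=P=\R^2$ the data
$$
   \Phi\equiv\B,\qquad\Psi(p,x)=\ball{p-g(x)}{1}.
$$
The mapping $\Psi$ is Lipschitz, has convex values with nonempty
interior, and is covering in $p$ with constant $1$. The excess is
$|p-g(x)|$ and $\Sol(p)=g^{-1}(p)$.

Starting from $[-1/2,1/2]^3$, divide each cube into $27$ cells and keep,
in $25$ of them, a concentric cube with a quarter of the original side.
Label these by the elements of $\{-2,\dots,2\}^2$ and iterate. With
cut-off functions $\chi_w$ as in Proposition \ref{pro:whitney}, now having
Lipschitz constants $O(4^{|w|})$, put
$$
   T_J=\sum_{j=1}^J\ \sum_{|w|=j}2\cdot5^{-j}w_j\chi_w.
$$
The mappings $T_J:\R^3\to\R^2$ are Lipschitz uniformly in $J$ and vanish
outside $[-1/2,1/2]^3$. The image of $T_J$ is a finite union of segments,
because at each point at most one $\chi_w$ differs from $0$ and $1$. It
contains the centers of the $25^J$ equal squares that subdivide
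$[-1,1]^2$.

For $j\ge1$ and $r=2^{-j}$, consider the cubes of side $4r$ with centers
$c=(4rk_1,4rk_2,8r)$, where $k_1,k_2\in\{0,\dots,2^j\}$. All these cubes
have disjoint interiors and lie in a bounded set $S$. Let
$\pi(x)=(x_1,x_2)$, and let $\chi$ be a Lipschitz function equal to $1$
on $[-1,1]^3$ and to $0$ outside $[-2,2]^3$. Define $g=\pi$ outside the
cubes, and on each of them
$$
  g(x)=\pi(x)-\chi\Big(\frac{x-c}r\Big)\pi(x-c)
  +2r\,T_J\Big(\frac{x-c}r\Big),
$$
where $J=J(j)$ is so large that $4r5^{-J}\le\omega(r/4)$. Then $g$ is
Lipschitz and $(p,0)\in\Sol(p)$ for all $p$.

Each set $g(c+[-r,r]^3)$ is null, so almost every $p\in[0,1]^2$ belongs
to none of them. For such a $p$ and every $j$, there are a center $c$ and
a point $x\in c+[-r/2,r/2]^3$ with
$$
  |p-g(x)|\le\omega(r/4),\qquad\dist{x}{\Sol(p)}\ge r/2.
$$
Thus the error bound with gauge $\omega$ on $S$ fails for almost every
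$p\in[0,1]^2$.
\end{example}

\subsection{Applications to exact penalization}

Given $\varphi:X\to\R$, consider the problems
$$
  \min\varphi(x)\quad\hbox{subject to}\quad
  \Phi(p,x)\subseteq\Psi(p,x).
  \leqno({\mathcal P}_p)
$$
Let $\bar x$ be a local solution. If \eqref{in:holder} holds near
$\bar x$ and $\varphi$ is Lipschitz there, comparing $x$ with an almost
nearest feasible point shows that $\bar x$ locally minimizes
$\varphi+l\,e^+(p,\cdot)^\theta$ for large $l$. So Theorems
\ref{thm:thom} and \ref{thm:sharp} provide exact penalties of fractional
order, with one exceptional set of parameters for all locally Lipschitz
objectives.

If the objective is fixed in advance, more is true under (U). One can
then use the penalty functional of order one,
$$
  \varphi_l(p,x)=\varphi(x)+l\cdot\exc{\Phi(p,x)}{\Psi(p,x)},
$$
even though linear error bounds may fail for a whole interval of
parameters. Its exactness was obtained in \cite[Theorem 3.12]{Uder15}
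from set-covering in $x$, semiregularity of $\Sol$ and problem calmness.
Here $({\mathcal P}_p)$ is called {\it calm} at $\bar x$ if, for some
$\mu>0$, one has $\varphi(x)\ge\varphi(\bar x)-\mu d(p',p)$ for all $p'$
near $p$ and all $x\in\Sol(p')$ near $\bar x$. In the next theorem none
of these three assumptions is made, and calmness becomes a conclusion.
The use of a monotone value function follows Clarke \cite{Clar76}; Lemma
\ref{lem:straight} makes it available for nonlinear parameterizations.

\begin{theorem}   \label{thm:penalty}
Let $P=\R^m$. Suppose that:
\begin{enumerate}
\item[(i)] hypotheses {\rm (L)} and {\rm (U)} hold;
\item[(ii)] $X$ is a separable metric space;
\item[(iii)] $\varphi$ is locally bounded from below.
\end{enumerate}
Then, for almost every $p$ and every local solution $\bar x$ of
$({\mathcal P}_p)$, the problem is calm at $\bar x$, and $\bar x$ is an
unconstrained local minimizer of $\varphi_l(p,\cdot)$ for all large $l$.
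\end{theorem}

\begin{proof}
Choose a countable base of $X$ consisting of nonempty open sets on which
$\varphi$ is bounded from below. For a member $W$ of this base and
$c\in\N$, define
$$
  \nu(p)=\min\big\{c,\ \inf\{\varphi(x):\ x\in W,\ e(p,x)<0\}\big\},
$$
$$
  G_{W,c}=\Big\{p\in\R^m:\ \inf_{x\in W}\varphi_l(p,x)\ge\nu(p)
  \hbox{ for some }l\in\N\Big\}.
$$
The function $\nu$ is bounded and upper semicontinuous, and each function
$\inf_{x\in W}\varphi_l(\cdot,x)$ is Lipschitz. So $G_{W,c}$ is a Borel
set. The claim is that it has full measure.

Let $(p_0,v,T)$ be a descent section of $\{e(\cdot,x):\ x\in X\}$, and
write $p(s)=p_0+sv$. By \eqref{in:section}, $\nu(p(\cdot))$ is
nonincreasing on $T$, and so it extends to a monotone function on $\R$.
Almost every $s\in T$ is both a point of differentiability of this
extension and a density point of $T$. For such an $s$, there are
$K,h_0>0$ such that for every $h\in(0,h_0]$ one can find
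$$
  s'\in T\cap[s+h,s+2h]\quad\hbox{with}\quad
  \nu(p(s'))\ge\nu(p(s))-Kh.
$$
Let $x\in W$ and $\delta=e^+(p(s),x)$. If $\delta<ah_0/2$, take any
$h\in(2\delta/a,h_0]$ and a corresponding $s'$. By \eqref{in:section},
$e(p(s'),x)\le\delta-ah/2<0$, whence
$$
   \varphi(x)\ge\nu(p(s'))\ge\nu(p(s))-Kh.
$$
Letting $h$ decrease to $2\delta/a$, one obtains
$\varphi(x)+(2K/a)\delta\ge\nu(p(s))$. If instead $\delta\ge ah_0/2$,
then $\varphi(x)+l\delta\ge\inf_W\varphi+lah_0/2\ge c$ for large $l$,
independently of $x$. Thus $p(s)\in G_{W,c}$, and the claim follows from
Lemmas \ref{lem:scalar} and \ref{lem:straight}.

Almost every $p$ belongs to all the sets $G_{W,c}$. Let $\bar x$ be a
local solution of $({\mathcal P}_p)$ for such a $p$. Choose
$c\ge\varphi(\bar x)$, and $W\ni\bar x$ such that
$\varphi\ge\varphi(\bar x)$ on $W\cap\Sol(p)$. Then
$\nu(p)\ge\varphi(\bar x)$, so for all large $l$
$$
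  \varphi_l(p,x)\ge\varphi(\bar x)=\varphi_l(p,\bar x),\quad
  \forall x\in W.
$$
This proves exactness. If $x\in W\cap\Sol(p')$, then
$e^+(p,x)\le\lambda|p'-p|$, and the last inequality gives
$\varphi(x)\ge\varphi(\bar x)-l\lambda|p'-p|$. This proves calmness.
\end{proof}


\end{document}
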